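# Sampling periods that admit functional observers with linear error dynamics for nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract— A nonlinear plant with p sensors is sampled exactly. At which sampling periods can a given function of the state be reproduced by an observer that is linear in its own state and in the measurements? The question is answered near an equilibrium at which the plant is either smooth and exponentially stable, or analytic with no nonzero sum of eigenvalues on the imaginary axis. If the function is a linear combination of the measurements plus the output of an autonomous linear subsystem, every period is feasible. Otherwise there are at most p+1 numbers such that every feasible period is a submultiple of one of their differences, and at most νp(p+1)/2 periods admit an observer of order ν. Every choice of the numbers is realized with stable observers, and the count is sharp. A non-isothermal CSTR whose Euler model has a first-order observer at every period is shown to have none, of any order and at any period, under exact sampling, unless its two dilution rates coincide.**

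## I. INTRODUCTION

Process monitoring often requires only one function of the state. Luenberger showed that, for a linear plant, such a function can be estimated by a low-order linear observer [1]. The least possible order is still being studied [2].

Observers of the same linear form can be exact for nonlinear plants. Kravaris and Venkateswaran characterized their existence in continuous time [3]. Venkateswaran, Wilhite and Kravaris did so in discrete time [4], and applied their criterion to the Euler discretization of a chemical reactor. A digital observer, however, receives samples of the actual trajectory. It is therefore natural to ask at which sampling periods the criterion of [4] holds for the exactly sampled plant.

The closest earlier result is due to Chung and Grizzle [5]. They studied full-state observer error linearization with output injection, and showed that a two-dimensional plant for which it is possible on an open set of periods is equivalent to a linear one. Related rigidity results for linear equivalence and feedback linearization appear in [6]. Nonlinear observers with inter-sample predictors [7] offer a way around such obstructions.

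The present work treats the observers of [4], in any dimension and with any number of sensors, and describes the whole set of feasible periods. No interval of feasible periods is assumed, nor is observability, and the order may depend on the period. Isolated feasible periods do occur, and their arithmetic is controlled by the number of sensors. In particular, under the assumptions stated in the abstract, p+1 rationally independent feasible periods already force the estimated function to come from a linear subsystem, up to a linear combination of the measurements. Having p such periods does not.

Section II states the problem. Sections III and IV develop the tools, and Section V contains the main results. Section VI specializes them to plants that have a continuous-time observer, and Section VII treats the reactor of [4].

## II. FUNCTIONAL OBSERVERS FOR SAMPLED NONLINEAR SYSTEMS

Let the plant be given in deviation variables by

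$$\dot x=f(x),\qquad y=H(x),\qquad z=q(x), \tag{2.1}$$

where $x\in\mathbb R^n$, $y\in\mathbb R^p$, $z\in\mathbb R$, and $f,H,q$ are $C^\infty$ and vanish at the origin. Let $\Phi_t$ be the flow, let $L$ be the Lie derivative along $f$, and put $K_tg=g\circ\Phi_t$. The plant sampled with period $\delta>0$ is $x(k+1)=\Phi_\delta(x(k))$.

Functions are regarded as germs at the origin, so each identity need only hold in some neighborhood of it. Non-existence statements then apply to global observers as well.

**Definition 1:** The system

$$\hat\xi(k+1)=A\hat\xi(k)+By(k),\qquad \hat z(k)=C\hat\xi(k)+Dy(k), \tag{2.2}$$

with $\hat\xi\in\mathbb R^\nu$ and $\nu\ge1$, is an *observer of order $\nu$ at period $\delta$* if some map $T$ satisfies

$$K_\delta T=AT+BH,\qquad q=CT+DH. \tag{2.3}$$

It is *stable* if the eigenvalues of $A$ lie in the open unit disc. A period is *feasible* if it admits an observer of some order, stable or not.

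The error of (2.2) is $CA^k(\hat\xi(0)-T(x(0)))$. By [4, Proposition 1], an observer with characteristic polynomial $\lambda^\nu+\alpha_1\lambda^{\nu-1}+\dots+\alpha_\nu$ exists if and only if there are constant rows $\beta_0,\dots,\beta_\nu$ with

$$\sum_{l=0}^{\nu}K_{(\nu-l)\delta}\,(\alpha_lq-\beta_lH)=0,\qquad \alpha_0=1. \tag{2.4}$$

The proof in [4] uses only the Cayley–Hamilton theorem and the observer canonical form, so it does not need analyticity.

A *continuous-time observer* is defined by (2.3) with $L$ in place of $K_\delta$. By [3, Proposition 2], one exists if and only if an identity of the following form holds:

$$\sum_{l=0}^{\nu}L^{\nu-l}(\alpha_lq-\beta_lH)=0,\qquad \alpha_0=1. \tag{2.5}$$

**Definition 2:** A function $g$ is *linearly generated* if $\psi(L)g=0$ for a nonzero real polynomial $\psi$. The plant is *essentially linear* if $q-DH$ is linearly generated for some constant row $D$.

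If $g\neq0$ is linearly generated, let the components of $T$ be a basis of $\mathrm{span}\{g,Lg,L^2g,\dots\}$. Then

$$LT=A_cT,\qquad K_tT=e^{A_ct}T,\qquad g=CT \tag{2.6}$$

for constant matrices $A_c,C$. Thus $g$ is the output of an autonomous linear subsystem.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of the Jacobian of $f$ at the origin, and put

$$\Lambda=\{k_1\lambda_1+\dots+k_n\lambda_n:\ k_i\in\mathbb Z,\ k_i\ge0\}.$$

**Assumption A:** At least one of the following holds.

- (A1) All $\lambda_i$ have negative real part.
- (A2) The maps $f,H,q$ are real analytic, and $\Lambda\cap i\mathbb R=\{0\}$.

When (A2) is used, all functions considered are analytic. This case allows unstable equilibria, including every equilibrium with real eigenvalues.

## III. DELAY EQUATIONS SATISFIED BY FUNCTIONS OF THE STATE

A *quasi-polynomial* is a finite sum

$$P(s)=\sum_{j=1}^{N}p_j(s)e^{t_js},\qquad t_1<\dots<t_N,$$

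with real $t_j$ and nonzero real polynomials $p_j$. Together with zero, these functions form an integral domain $\mathcal P$. Since $L$ commutes with every $K_t$, the formula

$$P\cdot g=\sum_jp_j(L)K_{t_j}g$$

makes the functions of the state a $\mathcal P$-module. The equation $P\cdot g=0$ says that $g$ satisfies one fixed linear delay equation along all trajectories. We show that it then satisfies a linear differential equation.

For case (A2), the following result is needed.

**Laurent's theorem** [8, 9]**:** *Let $G\cong\mathbb Z^r$, and fix a norm on $G\otimes\mathbb R$. Let $\chi_1,\dots,\chi_N:G\to\mathbb C^*$ be homomorphisms, let $G_0$ be the subgroup on which they all agree, and let $Q_1,\dots,Q_N$ be complex polynomial functions on $G$. There is a constant $c$ such that every solution of $\sum_jQ_j(\mu)\chi_j(\mu)=0$ with no vanishing proper nonempty subsum satisfies*

$$\operatorname{dist}(\mu,G_0)\le c\log(2+\|\mu\|).$$

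**Lemma 1:** *Under Assumption A, a nonzero $P\in\mathcal P$ has finitely many zeros in $\Lambda$.*

**Proof: Case (A1).** The set $\Lambda$ lies in a sector $|\mu|\le-c\operatorname{Re}\mu$. As $\mu\to\infty$ in this sector, $e^{-t_1\mu}P(\mu)-p_1(\mu)\to0$, while $|p_1(\mu)|$ stays away from zero. The zeros in $\Lambda$ are therefore bounded. They are finite in number because $P$ is entire and nonzero.

**Case (A2).** Discard the finitely many roots of the $p_j$. At each remaining zero, choose a minimal vanishing subsum. It has at least two terms. There are finitely many subsums, so it suffices to treat one.

Apply Laurent's theorem to this subsum, with $G\subset\mathbb C$ the additive group generated by the $\lambda_i$, and with $\chi_j(\mu)=e^{t_j\mu}$. Comparing the moduli of two of these characters gives $G_0\subset i\mathbb R$.

Let $\mathcal C\subset G\otimes\mathbb R$ be the cone generated by the $\lambda_i$. Its intersection with $G_0\otimes\mathbb R$ is a rational polyhedral cone. If this intersection were nonzero, it would contain a nonzero rational point. A positive integer multiple of that point would lie in $\Lambda\cap G_0$, contrary to (A2).

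By compactness, there is thus an $\varepsilon>0$ with $\operatorname{dist}(\mu,G_0)\ge\varepsilon\|\mu\|$ on $\mathcal C$. The zeros in question satisfy $\varepsilon\|\mu\|\le c\log(2+\|\mu\|)$, so they form a bounded subset of the lattice $G$. ∎

**Lemma 2:** *Under Assumption A, if $P\cdot g=0$ for a nonzero $P\in\mathcal P$, then $g$ is linearly generated.*

**Proof:** Let $\psi$ be the monic polynomial whose roots are the zeros of $P$ in $\Lambda$, with their multiplicities. It is real, and $U=P/\psi$ is an entire function with no zeros in $\Lambda$. Put $h=\psi(L)g$. We show that $h=0$.

Since $f(0)=0$, the operator $L$ induces a matrix $L_k$ on Taylor expansions truncated at degree $k$. This matrix is block triangular by degree, and its eigenvalues lie in $\Lambda$. The operator $K_t$ induces $e^{tL_k}$. Hence $P$ acts on truncated expansions as $U(L_k)\psi(L_k)$, and $U(L_k)$ is invertible. It follows that the Taylor series of $h$ is zero. This settles case (A2).

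In case (A1) we use the classical argument for small solutions of delay equations (cf. [10]). Multiply $P$ by an exponential so that $t_1=0$. For $x$ near the origin, put $w(t)=h(\Phi_t(x))$. Since $P\cdot h=0$,

$$\sum_jp_j(d/dt)\,w(t+t_j)=0,\qquad t\ge0. \tag{3.1}$$

Every $L^kh$ vanishes to infinite order at the origin, and the trajectory converges exponentially. Thus $w$ and all its derivatives decay faster than any exponential.

Multiply $w$ by a smooth cutoff to obtain a function $u$ on $\mathbb R$ that is zero for $t\le1$ and equals $w$ for $t\ge2$. By (3.1), the function

$$v=\sum_jp_j(d/dt)\,u(\cdot+t_j)$$

has compact support. The two-sided Laplace transforms $\hat u,\hat v$ are entire, and $P\hat u=\hat v$.

By Lindelöf's theorem, an entire quotient of entire functions of exponential type has exponential type [11, Chapter III]. This applies to $\hat u$, which is also square integrable on the imaginary axis. By the Paley–Wiener theorem, $u$ has compact support.

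Let $b\ge0$ be the least number such that $w=0$ on $[b,\infty)$. By (3.1), $p_1(d/dt)w=0$ for $t\ge\max(0,b-t_2)$, or for all $t\ge 0$ if $N=1$. Uniqueness for this ordinary differential equation gives $w=0$ on the same interval. Hence $b=0$, and $h(x)=w(0)=0$. ∎

## IV. CHARACTERISTIC TIMES OF A PLANT

This section does not use Assumption A. It borrows the module viewpoint on linear delay systems [12], and the standard fact that a valuation takes at most $\dim W$ values on a finite-dimensional space $W$ (see, e.g., [13]).

Let $\mathcal M$ be the $\mathcal P$-module generated by $q,H_1,\dots,H_p$, and let $\mathbb F$ be the field of fractions of $\mathcal P$. Fix any basis of the finite-dimensional $\mathbb F$-vector space $\mathbb F\otimes_{\mathcal P}\mathcal M$. Taking the coordinates of $1\otimes g$ gives an additive map $\sigma:\mathcal M\to\mathbb F^r$ such that

$$\sigma(P\cdot g)=P\sigma(g),\qquad \sigma(g)=0\iff P\cdot g=0\ \text{ for some }P\ne0. \tag{4.1}$$

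Each nonzero $v\in\mathbb F^r$ is a vector of quotients of quasi-polynomials. Its Euclidean norm therefore satisfies

$$|v(s)|\sim c\,s^{d(v)}e^{\tau(v)s}\qquad\text{as } s\to+\infty,$$

with $c>0$, $d(v)\in\mathbb Z$ and $\tau(v)\in\mathbb R$. Call $(\tau(v),d(v))$ the *growth* of $v$. Among finitely many vectors with distinct growths, one dominates all the others. This gives the following principle.

**(G)** *If a nonempty finite family of nonzero vectors sums to zero, two of its members have the same growth.*

Let $W$ be the **real** span of $\sigma(q),\sigma(H_1),\dots,\sigma(H_p)$. By (G), vectors with distinct growths are linearly independent over $\mathbb R$. Thus at most $p+1$ growths occur in $W\setminus\{0\}$.

**Definition 3:** The values of $\tau$ on $W\setminus\{0\}$ are the *characteristic times* of the plant, relative to the chosen basis. The set of their positive differences is denoted by $\mathcal D$.

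There are at most $p+1$ characteristic times, so $|\mathcal D|\le p(p+1)/2$. No sampling period enters their definition.

**Lemma 3:** *Suppose that $\sigma(q-DH)\neq0$ for every constant row $D$. Let $t_0,\dots,t_\nu$ be distinct, and suppose that*

$$\sum_{l=0}^{\nu}K_{t_l}(a_lq-b_lH)=0 \tag{4.2}$$

*for constant rows $b_l$ and scalars $a_l$, where the $a_l$ are not all zero. Then $t_l-t_{l'}\in\mathcal D$ for some $l,l'$.*

**Proof:** The vectors $v_l=\sigma(a_lq-b_lH)$ belong to $W$, and $v_l\ne0$ whenever $a_l\neq0$. By (4.1), $\sum_le^{t_ls}v_l(s)=0$. Applying (G) to the nonzero terms gives $l\ne l'$ with

$$t_l+\tau(v_l)=t_{l'}+\tau(v_{l'}).$$

Since $t_l\neq t_{l'}$, we have $|t_l-t_{l'}|\in\mathcal D$. ∎

## V. NECESSARY AND SUFFICIENT CONDITIONS ON THE SAMPLING PERIODS

**Proposition 1:** *Let the plant (2.1) satisfy Assumption A.*

*(a) If it is essentially linear, every period is feasible, with an order independent of the period. Under (A1), the observers can be chosen stable.*

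*(b) Otherwise, an observer of order $\nu$ at period $\delta$ can exist only if*

$$k\delta\in\mathcal D\quad\text{for some }k\in\{1,\dots,\nu\}. \tag{5.1}$$

*Consequently, at most $\nu p(p+1)/2$ periods admit an observer of order $\nu$. The feasible periods of all orders fall into at most $p(p+1)/2$ commensurability classes, and span a rational vector space of dimension at most $p$.*

*(c) In case (b), there is a finite, possibly empty, set of periods $\delta_i$ such that the feasible periods are exactly the numbers $\delta_i/k$, $k=1,2,\dots$*

**Proof: (a)** If $q=DH$, take $T=0$ and $A=B=C=0$. Otherwise apply (2.6) to $g=q-DH$, and take $A=e^{A_c\delta}$ and $B=0$. Under (A1),

$$e^{A_ct}T(x)=T(\Phi_t(x))\to T(0)=0$$

for all $x$ near the origin. These vectors $T(x)$ span the whole space, because the components of $T$ are linearly independent. Thus $A_c$ is Hurwitz and the observer is stable.

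**(b)** By Lemma 2 and (4.1), $\sigma(q-DH)\ne0$ for every $D$. Lemma 3 applied to (2.4) gives (5.1). The counts follow from $|\mathcal D|\le p(p+1)/2$. The differences of $p+1$ numbers span a rational space of dimension at most $p$.

**(c)** An identity (2.4) at period $\delta$ is also one of order $k\nu$ at period $\delta/k$, after zero coefficients are inserted. So submultiples of feasible periods are feasible. By (b), it suffices to find, for each $\Delta\in\mathcal D$, a positive integer $N$ such that

$$\Delta/k\ \text{ feasible}\quad\Longrightarrow\quad\Delta/\gcd(k,N)\ \text{ feasible}. \tag{5.2}$$

Let $\mathbb E\subset\mathbb F$ be the field $\bigcup_{k\ge1}\mathbb R(e^{\Delta s/k})$. The vectors $c\in\mathbb E^{p+1}$ with

$$c_0\sigma(q)+\sum_{j=1}^pc_j\sigma(H_j)=0$$

form a subspace, which is the kernel of some matrix $\Gamma$ over $\mathbb E$. After clearing denominators, all entries of $\Gamma$ are polynomials in $e^{\Delta s/N}$ for one integer $N$.

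Let (2.4) hold with $\delta=\Delta/k$. Then $\Gamma c=0$ for

$$c(s)=\sum_{l=0}^\nu(\alpha_l,-\beta_l)^{\mathsf T}e^{-l\delta s}.$$

Let $c^*$ consist of the terms with $l\delta\in(\Delta/N)\mathbb Z$. Multiplication by $\Gamma$ preserves the classes of exponents modulo $\Delta/N$, and distinct exponentials are linearly independent. Hence $\Gamma c^*=0$.

The retained values $l\delta$ include zero and are multiples of $\delta^*=\Delta/\gcd(k,N)$. After multiplying $c^*$ by a power of $e^{\delta^*s}$, we obtain a function

$$g^*=\sum_{l=0}^{\nu^*}K_{(\nu^*-l)\delta^*}(\alpha_l^*q-\beta_l^*H),\qquad\alpha_0^*=1,$$

with $\sigma(g^*)=0$. By Lemma 2 and (2.6), a monic polynomial in $K_{\delta^*}$ of positive degree annihilates $g^*$. Applying it gives an identity (2.4) at period $\delta^*$, which proves (5.2). ∎

Condition (5.1) cannot be improved. For every choice of the characteristic times, there is a plant for which it is also sufficient.

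**Proposition 2:** *Let $0=\tau_0<\tau_1<\dots<\tau_p$ be arbitrary. In any dimension $n$, take $f(x)=-x$, $w(x)=e^{x_1}-1$, and*

$$q=w,\qquad H_i=K_{\tau_i}w-e^{-\tau_i}w,\quad i=1,\dots,p. \tag{5.3}$$

*This plant satisfies (A1) and (A2), and is not essentially linear. It has an observer of order $\nu$ at period $\delta$ if and only if*

$$k\delta=\tau_j-\tau_i\quad\text{for some }i<j\text{ and some }k\in\{1,\dots,\nu\}.$$

*The observer can then be chosen stable and global. If $\tau_1,\dots,\tau_p$ are rationally independent, all three bounds in Proposition 1(b) are attained.*

**Proof: Necessity:** For any nonzero polynomial $\psi$,

$$\psi(L)w=\sum_{k\ge1}\psi(-k)\,x_1^k/k!\ne0.$$

By Lemma 2, $\sigma(w)\neq0$. Since $w$ generates $\mathcal M$, we may take $r=1$ and $\sigma(w)=1$.

Each $\sigma(H_i)=e^{\tau_is}-e^{-\tau_i}$ vanishes at $s=-1$. Thus every $\sigma(q-DH)$ equals $1$ there, and the plant is not essentially linear. The space $W$ is spanned by $e^{\tau_0s},\dots,e^{\tau_ps}$, so the characteristic times are the $\tau_i$. Proposition 1(b) now gives necessity.

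**Sufficiency:** Put $H_0=0$, so that $K_{\tau_i}w=H_i+e^{-\tau_i}q$ for $i=0,\dots,p$. If $k\delta=\tau_j-\tau_i$, the identity $K_{k\delta}K_{\tau_i}w=K_{\tau_j}w$ becomes

$$K_{k\delta}q-e^{-k\delta}q=e^{\tau_i}\,(H_j-K_{k\delta}H_i).$$

Applying $K_{(\nu-k)\delta}$ gives (2.4) on all of $\mathbb R^n$, with the stable polynomial $\lambda^{\nu-k}(\lambda^k-e^{-k\delta})$.

Finally, if $\tau_1,\dots,\tau_p$ are rationally independent, the $p(p+1)/2$ differences are pairwise incommensurate and have rational rank $p$. The numbers $(\tau_j-\tau_i)/k$ are then all distinct. ∎

Together, the two propositions identify the sets of periods that $p$ sensors can serve.

**Corollary 1:** *For a set $S\subset(0,\infty)$, the following are equivalent.*

*(i) Some plant with $p$ sensors satisfies Assumption A, is not essentially linear, and has a stable observer at every period in $S$.*

*(ii) There are $p+1$ real numbers such that every element of $S$ has a positive integer multiple among their differences.*

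**Remark 5.1:** Time-varying gains and nonuniform sampling meet the same obstruction. Let (2.2) have matrices $A_k,B_k,C_k,D_k$ and be driven by samples at $t_0<t_1<\cdots$. Suppose that it reproduces $z(t_k)$ exactly when suitably initialized from $x(t_0)$. The $\nu+1$ rows

$$C_k,\quad C_{k+1}A_k,\quad\dots,\quad C_{k+\nu}A_{k+\nu-1}\cdots A_k$$

are linearly dependent. Eliminating $\hat\xi(k)$ therefore gives an identity (4.2) at the instants $t_k,\dots,t_{k+\nu}$. Under the hypothesis of Lemma 3, any $\nu+1$ consecutive sampling instants must contain two whose distance belongs to $\mathcal D$.

**Remark 5.2:** The spectral condition in (A2) cannot be dropped. Take

$$\dot x_1=-x_2,\qquad\dot x_2=x_1,\qquad H=e^{x_1}-1,\qquad q=e^{-x_1}-1.$$

Then $K_\delta q=H$ at every odd multiple $\delta$ of $\pi$, so infinitely many periods admit a stable first-order observer. Along $x_1=\varepsilon\cos t$ with $\varepsilon>0$, the $k$-th Fourier coefficient of $q-DH$ is a positive multiple of $(-1)^k-D$ for $k\ge1$. Infinitely many of these coefficients are nonzero, so the plant is not essentially linear.

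## VI. PLANTS WITH A CONTINUOUS-TIME FUNCTIONAL OBSERVER

The existence of a continuous-time observer tightens the bound on the number of feasible periods.

**Proposition 3:** *Let the plant satisfy Assumption A and not be essentially linear. If it has a continuous-time observer, then it has at most $p$ characteristic times. Hence at most $\nu p(p-1)/2$ periods admit an observer of order $\nu$. This bound is attained for all $p,\nu\ge1$.*

**Proof:** Applying $\sigma$ to (2.5) gives $\sum_ls^{\nu-l}v_l(s)=0$, where $v_l\in W$ and $v_0\neq0$. By (G), there are $l\neq l'$ with

$$\tau(v_l)=\tau(v_{l'}),\qquad d(v_l)-l=d(v_{l'})-l'.$$

Thus two of the at most $p+1$ distinct growths in $W$ share the same $\tau$. The count follows from (5.1).

For sharpness, take (5.3) with $p-1$ sensors and rationally independent $\tau_1,\dots,\tau_{p-1}$. Add the sensor $H_p=Lq+q$. Then $\dot z=-z+y_p$ provides a continuous-time observer. The function $\sigma(H_p)=s+1$ vanishes at $s=-1$, so the plant is still not essentially linear. The observers of Proposition 2 remain available at $\nu p(p-1)/2$ distinct periods. ∎

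**Corollary 2:** *Under Assumption A, a single-sensor plant that has a continuous-time observer and at least one feasible period is essentially linear.*

Under Assumption A, the designs of [3] and [4] are therefore mutually exclusive for a single-sensor plant and its exact samples, except in the essentially linear case.

## VII. CASE STUDY

The reactor of [3, 4] is described by

$$
\begin{aligned}
\dot C_A&=a(C_{A,in}-C_A)-R,\\
\dot C_B&=a(C_{B,in}-C_B)-R,\\
\dot\theta&=a(\theta_{in}-\theta)+\gamma R-b(\theta-\theta_J),\\
\dot\theta_J&=a_J(\theta_{J,in}-\theta_J)+b_J(\theta-\theta_J).
\end{aligned} \tag{7.1}
$$

Here $a=F/V$ and $a_J=F_J/V_J$ are the dilution rates of the reactor and the jacket. The constants $b,b_J$ are heat transfer rates, and $\gamma=-\Delta H_R/(\rho c_p)$. The reaction rate is $R=C_AC_B\,\kappa(C_B,\theta)$, where

$$\kappa=\frac{A_1A_2Z\,e^{-(E_1+E_2)/\theta}}{1+A_2e^{-E_2/\theta}C_B}+A_3e^{-E_3/\theta}.$$

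All these parameters are positive. The open positive orthant $\Omega$ is forward invariant, solutions in it exist for all positive times, and the vector field is analytic there. Let $H_1,H_2,q$ be the deviations of $\theta$, $\theta_J$ and $C_A+C_B$ from a steady state in $\Omega$. No stability or spectral assumption is needed for the next result.

**Proposition 4:** *If $a=a_J$, the sampled reactor has a stable first-order observer at every period. If $a\ne a_J$, it has no observer of any order at any period. In the latter case, it also has no exact time-varying linear observer, in the sense of Remark 5.1, on any sampling schedule.*

**Proof:** Put $g=q+(2/\gamma)H_1$. The balances (7.1) give

$$(L+a)g=-\frac{2b}{\gamma}(H_1-H_2),\qquad (L+a_J)H_2=b_J(H_1-H_2). \tag{7.2}$$

If $a=a_J$, the function $T=g+2bH_2/(\gamma b_J)$ satisfies $LT=-aT$. This gives an observer with $A=e^{-a\delta}$ and $B=0$.

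Now let $a\ne a_J$, and put $v=\sigma(H_2)$. By (7.2),

$$\sigma(H_1)=\frac{s+a_J+b_J}{b_J}\,v,\qquad \sigma(g)=-\frac{2b}{\gamma b_J}\,\frac{s+a_J}{s+a}\,v.$$

Suppose for the moment that $v\neq0$. Each $\sigma(q-DH)$ is $v$ times a rational function with a pole at $-a$, so it is nonzero. Every element of $W$ is $v$ times a rational function, so there is only one characteristic time and $\mathcal D$ is empty. Lemma 3 and Remark 5.1 then give the conclusion.

It remains to exclude $v=0$. In that case $\sigma(H_1)=0$, so

$$p_1(L)H_1+\sum_{j=2}^Np_j(L)K_{t_j}H_1=0 \tag{7.3}$$

with $0<t_2<\dots<t_N$ and $p_1\neq0$. Applying $L$ if necessary, we may assume that $k=\deg p_1\ge1$. By analyticity, (7.3) holds throughout $\Omega$. We let $C_A(0)=M\to\infty$ with the other initial values fixed, and show that only the first term is unbounded.

**The first term.** Let $Y=C_B\kappa\,(\gamma\partial_\theta-\partial_{C_B})$. The only part of $L$ that raises the degree in $C_A$ is $C_AY$. Thus $L^k\theta$ is a polynomial in $C_A$ of degree at most $k$, and its coefficient of $C_A^k$ is $Y^k\theta$.

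Along an integral curve of $Y$ starting at positive $C_B$ and $\theta$, the concentration $C_B$ decreases and stays positive, since $\kappa$ is bounded. Moreover, $\theta+\gamma C_B$ is constant. The curve therefore exists for all positive times, and $\theta$ is bounded and strictly increasing along it. So $\theta$ is not a polynomial in time, which shows that $Y^k\theta\not\equiv0$.

Fix the other initial values so that $Y^k\theta\neq0$. The first term of (7.3) is then a polynomial in $M$ of degree exactly $k$.

**The remaining terms.** Fix $t_*>0$ larger than all the delays. The bounds below hold for $t\le t_*$ and are uniform for large $M$.

The concentration $C_B$ is at most $\max(C_B(0),C_{B,in})$. Both temperatures are bounded below by the least of the initial and inlet temperatures. With $\eta=\theta+\gamma C_B$, the pair $(\eta,\theta_J)$ solves a constant-coefficient affine system driven by $C_B$. Hence $(C_B,\theta,\theta_J)$ stays in a fixed compact set on which $\kappa$ is smooth and positive.

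Subtracting the two mass balances gives

$$C_A=Me^{-at}+C_B+c_1+c_2e^{-at},$$

with $c_1,c_2$ independent of $M$. Substituting this expression and $\theta=\eta-\gamma C_B$ into (7.1) yields

$$\dot C_B=a(C_{B,in}-C_B)-M\,C_B\,Q_M(t,C_B,\eta), \tag{7.4}$$

where $Q_M=C_A\kappa/M$. Along the trajectories, each partial derivative of $Q_M$ is bounded, and $Q_M\ge2c$ for some constant $c>0$. By (7.4), $C_B=O(1/M)$ on $[\varepsilon,t_*]$ for every $\varepsilon>0$. On this interval, $\partial(C_BQ_M)/\partial C_B\ge c$ for large $M$.

We claim that each time derivative of $C_B$ is bounded on every such interval. Assume this for the orders below $m$, where $m\ge1$. The derivatives of $\eta$ up to order $m$ are then bounded as well. Differentiating (7.4) $m$ times shows that $u=C_B^{(m)}$ satisfies

$$\dot u=-\Big(a+M\frac{\partial(C_BQ_M)}{\partial C_B}\Big)u+O(M)\qquad\text{on }[\varepsilon,t_*].$$

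Also $u(\varepsilon)=O(M^m)$, because $L^mC_B$ has degree at most $m$ in $C_A$. Therefore

$$|u(t)|\le O(M^m)\,e^{-cM(t-\varepsilon)}+O(1),$$

which is bounded on $[2\varepsilon,t_*]$. Since $\varepsilon$ is arbitrary, the claim follows by induction.

Each derivative of $\theta=\eta-\gamma C_B$ is thus bounded at the times $t_2,\dots,t_N$. The sum in (7.3) stays bounded while the first term does not. This contradiction proves $v\neq0$. ∎

The parameter values in [4] give $a=0.2\ \mathrm{min}^{-1}$ and $a_J\approx33.3\ \mathrm{min}^{-1}$, so that reactor has no feasible period. Its Euler model $x\mapsto x+\delta f(x)$ behaves differently. The Euler map acts on the linear function $g$ as $I+\delta L$, so (7.2) gives a first-order observer for every $\delta$. The observer found in [4] is exact for the Euler model, but no change of gains or order makes it exact for the samples of (7.1).

## VIII. CONCLUSIONS

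Under Assumption A, a plant that is not essentially linear admits linear functional observers only at the submultiples of finitely many sampling periods. Each such period divides a difference of two of at most $p+1$ characteristic times. This gives the sharp bound $\nu p(p+1)/2$ on the number of periods at order $\nu$, and the sharp bound $\nu p(p-1)/2$ when a continuous-time observer exists. A fixed finite list of smooth nonlinear output injections, analytic in case (A2), is covered by counting its members as sensors. Injections chosen freely for each period are not covered.
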